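\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat\ell}
\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{in}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}
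\DeclareMathOperator{\poly}{poly}

\title{Opportunistic Approachability at Blackwell's Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{opportunistic approachability}, a learner must drive its average vector payoff to a target that shrinks with the convex set $Q$ in which the adversary plays, without being told $Q$. The best known rate in general dimension is $\tilde O(T^{-1/3})$ \citep{marinov}, compared with Blackwell's $O(T^{-1/2})$ for a known target. We show that the price of not knowing $Q$ is additive and proportional to its description length. For $b$-bit sets that miss at most an $\eps$ fraction of the adversary's actions, the minimax rate is
\[
T^{-1/2}+\min\{b/T,\;T^{-1/3}\}+\eps ,
\]
up to factors polynomial in the dimensions and $\log T$, once the dimensions are allowed to be polylogarithmic in $T$. The first term carries no such factors. As a consequence, a single learner attains the asymptotic rate $14/\sqrt T$ against every polytope, in every dimension and for an arbitrary response function. The nearly linear dependence on $\eps$ can be achieved efficiently for all convex sets at once. The fast rate cannot be achieved efficiently in high dimension: assuming local pseudorandom generators, polynomial-time learners cannot beat the exponent $1/3$ even when $Q$ is cut out by constantly many inequalities.
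\end{abstract}

\section{Introduction}

The approachability theorem of \citet{blackwell} is the standard way to control several objectives at once in a repeated game. In each of $T$ rounds a learner picks $p_t\in\Pcal$, an adversary picks $\ell_t\in\Lcal$, and the learner receives a bi-affine payoff $u(p_t,\ell_t)\in\R^d$. Suppose the learner has a \emph{response function} $p^*:\Lcal\to\Pcal$, which says what it would play if it knew the adversary's action. For convex $Q\subseteq\Lcal$ let
\[
S(Q)=\conv\{u(p^*(\ell),\ell)\mid \ell\in Q\}.
\]
A learner who is told that the adversary will stay in $Q$ can bring its average payoff $\bar u_T$ within $O(T^{-1/2})$ of $S(Q)$.

An adversary often has constraints, such as budgets or capacities, that the learner is not told about. \emph{Opportunistic approachability} \citep{bms} asks for one algorithm that approaches $S(Q)$ for every $Q$ that turns out to contain the adversary's actions (the \emph{strict} setting) or most of them (the \emph{statistical} setting). The original algorithm uses calibrated forecasts and converges very slowly. \citet{marinov} avoid calibration and obtain the rate $\tilde O(T^{-1/3})$, plus a term of order $\eps^{1/3}$ when an $\eps$ fraction of the actions are outliers. They recover $T^{-1/2}$ only when $d=1$ or $\dim\Lcal\le2$. They ask whether that rate can be reached in high dimension, and whether the statistical setting is fundamentally harder than the strict one.

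Behind both questions is the question of how much a learner must pay for not knowing $Q$. We determine this price up to factors polynomial in the dimensions and $\log T$. In cumulative error, it is one unit for each bit in the description of $Q$ and one unit for each outlier, and the charge for the bits is capped at $T^{2/3}$.

\subsection{Our Results and Technical Overview}

Let $d_\Pcal$ and $d_\Lcal$ be the dimensions of the action sets. None of our upper bounds assumes any regularity of $p^*$.

Our main result \textbf{(Theorem~\ref{thm:main})} is an algorithm that takes any family of $N$ closed convex sets and any $M\ge0$, and guarantees
\[
\dist(\bar u_T,S(Q))\le \frac4{\sqrt T}+\tilde O\!\left(\frac{d\,d_\Lcal\,(1+\log N+M)}{T}\right)
\]
simultaneously for all members $Q$ that miss at most $M$ actions. Thus Blackwell's rate survives about $\sqrt T$ bits of uncertainty about $Q$ and about $\sqrt T$ outliers. From this we obtain one parameter-free learner with $\limsup_T\sqrt T\,\dist(\bar u_T,S(Q))\le14$ for every polyhedral $Q$ containing the adversary's actions, with any number of facets and any real coefficients \textbf{(Theorem~\ref{thm:poly})}.

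For the family of all convex sets, we give an efficient algorithm with error $\tilde O((d_\Pcal/T)^{1/3})+O(d\,d_\Pcal\,\eps\log^2(1/\eps))$ \textbf{(Theorem~\ref{thm:all})}. This replaces the cube root of $\eps$ by a nearly linear term, at the cost of a larger dimension factor. The guarantee is for each target $S(Q)$, as in the definition of \citet{bms}, and it extends to the intersection of these targets. It does not cover the still smaller target used by \citet{marinov}; see Section~\ref{sec:model}.

Each term is necessary \textbf{(Theorem~\ref{thm:lower}, Corollary~\ref{cor:minimax})}. Moreover, there is a gap between what is possible and what is efficiently computable. Under the pseudorandomness assumption of \citet{dv}, no polynomial-time learner improves on the exponent $1/3$ with polynomial dependence on the dimension, even for sets given by constantly many inequalities \textbf{(Theorem~\ref{thm:hard})}. For the same sets, Theorem~\ref{thm:main} gives the exponent $1/2$.

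Like earlier response-based algorithms, ours keep the realized payoffs close to a running sum of \emph{targets} $u(p^*(\hl),\hl)$. Call a target valid if $\hl\in Q$. Since $p^*$ is arbitrary, an invalid target can be wrong by a constant however close $\hl$ is to $Q$. For this reason the framework of \citet{marinov} requires every target to be valid.

We drop this requirement. By conceding $\delta$ per round, our inner learners keep the number of invalid targets below $K/\delta$, where $K$ is roughly $\log N+M$ times a dimension. Charging a constant for each invalid target would give total error $\delta T+K/\delta\ge\sqrt{KT}$. The main idea is that these targets need not be charged. If every term of a weighted sum has small statistical leverage, then any small set of terms can be deleted and the others reweighted to give almost the same sum. So the average is close to $S(Q)$, although we never learn which terms were invalid. An online filter enforces small leverage while rejecting only $\tilde O(dK/\delta)$ rounds' worth of mass. We pass the rejected mass to a filter working at scale $2\delta$, and so on. Each of the logarithmically many scales costs $\tilde O(dK)$.

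Two questions remain open.
\begin{enumerate}[leftmargin=*]
\item What is the correct dependence of the additive term on the dimensions?
\item Is there a polynomial-time learner with rate $T^{-1/2}$ in high dimension when $Q$ is cut out by one inequality? Our hardness result needs a large constant number of them.
\end{enumerate}

\subsection{Related Work}

\paragraph{Response-Based Approachability} Steering toward a sum of responses is due to \citet{bs}. \citet{mps} fix the steering direction within blocks and run a scalar learner in each block. We use this two-level structure in the form given by \citet{marinov}, who also brought Helly's theorem and logarithmic inner regret to the problem. The abstract of their proceedings version announces an efficient algorithm with rate $T^{-1/3}$. Our contribution in Theorem~\ref{thm:all} is the dependence on $\eps$. High-dimensional calibration has recently become much faster \citep{fm}, but those guarantees still need a horizon exponential in the inverse accuracy.

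\paragraph{Leverage Scores and Other Tools} Discarding a few points so that no direction has outliers goes back to work such as \citet{dunagan}. The weights in our filter are a variant of the uncertainty weights that \citet{he} use for corrupted linear bandits. Here they serve a different purpose, which is to certify closeness to an unknown convex set. Our first inner learner combines multiplicative weights \citep{lw} with small infeasible subfamilies, in the spirit of \citet{clarkson}. The second is an optimistic \citep{rs} version of the quadratic-surrogate method of \citet{hak}. The lower bounds use polynomial fingerprints for the greater-than function (see \citealp{kn}) and the encoding by \citet{dv} of a local predicate as a short DNF formula.

\paragraph{Non-Manipulability} When $u(p,\ell)=p\otimes\ell$ and $p^*$ is a best response, approaching $S(\Lcal)$ holds the opponent to its Stackelberg value \citep{profile,anagnostides}. \citet{marinov} observe that opportunism strengthens this guarantee when the opponent's action set is unknown. By Theorem~\ref{thm:poly}, an opponent subject to finitely many unknown linear constraints earns at most $\sup_{\ell\in Q}$ of its payoff against $p^*(\ell)$, plus $O(T^{-1/2})$, per round.

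\section{Model and Preliminaries}

\subsection{Notation}

Norms and distances are Euclidean, $\|x\|_A^2=x^\top Ax$, and $B_d(r)$ is the ball of radius $r$ about the origin of $\R^d$. Logarithms are natural unless marked, and $T\ge2$. The notation $\tilde O$ hides powers of $\log T$.

\subsection{Opportunistic Approachability}\label{sec:model}

An \emph{instance} consists of compact convex sets $\Pcal\subset\R^{d_\Pcal}$ and $\Lcal\subset\R^{d_\Lcal}$, a bi-affine map $u:\Pcal\times\Lcal\to B_d(1)$, and an arbitrary function $p^*:\Lcal\to\Pcal$. A \emph{learner} knows the instance and chooses $p_t\in\Pcal$ as a function of $\ell_1,\dots,\ell_{t-1}$. We write
\[
\bar u_t=\frac1t\sum_{s\le t}u(p_s,\ell_s),\qquad u^*(\ell)=u(p^*(\ell),\ell),\qquad S(Q)=\conv u^*(Q).
\]

\begin{definition}[Restriction]
A nonempty closed convex set $Q\subseteq\Lcal$ is an \emph{$M$-restriction} of a sequence of actions if $\ell_t\notin Q$ for at most $M$ indices $t$.
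\end{definition}

We bound $\dist(\bar u_T,S(Q))$ simultaneously for all $M$-restrictions in a given family. The strict setting is $M=0$ and the statistical setting is $M=\eps T$. For the latter, let $\mathbf Q^\eps$ be the finite family of convex hulls of at least $(1-\eps)T$ of the actions. \citet{marinov} note that approaching $\bigcap_{Q\in\mathbf Q^\eps}S(Q)$ suffices for opportunism, and they approach its subset $S(\bigcap_{Q\in\mathbf Q^\eps}Q)$. Our results concern the former set.

\subsection{Standard Tools}

For $\lambda\in B_d(1)$ let $\val_\lambda(\ell)=\min_{p\in\Pcal}\langle\lambda,u(p,\ell)\rangle$. This is a continuous concave function with values in $[-1,1]$, and $\val_\lambda(\ell)\le\langle\lambda,u^*(\ell)\rangle$. For nonempty compact convex $Q\subseteq\Lcal$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{p\in\Pcal}\max_{\ell\in Q}\langle\lambda,u(p,\ell)\rangle=\max_{\ell\in Q}\val_\lambda(\ell).
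\end{equation}
Helly's theorem says that a finite family of convex sets in $\R^r$ with empty intersection has at most $r+1$ members whose intersection is already empty. Finally, let $\lambda_1=0$ and let $\lambda_{e+1}$ be the projection of $\lambda_e+\eta g_e$ onto $B_d(1)$. The regret bound for online gradient steps \citep{zinkevich} reads
\begin{equation}\label{eq:ogd}
\Big\|\sum_e g_e\Big\|\le\sum_e\langle\lambda_e,g_e\rangle+\frac1{2\eta}+\frac\eta2\sum_e\|g_e\|^2 .
\end{equation}

\section{A Filtering Framework for Opportunistic Approachability}\label{sec:framework}

The rounds are divided into epochs $\Tcal_e$ of length $n_e=n$, except that the last may be shorter. An outer learner supplies a direction $\lambda_e$ for each epoch. An inner learner chooses the actions and then proposes targets at several scales. Given a \emph{budget} $K\in[1,T]$, the scales are
\[
\delta_j=2^jK/T\quad(0\le j\le J),\qquad J=\lceil\log_2(T/K)\rceil,
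\]
so that $1\le\delta_J<2$.

\begin{definition}[Ladder]
A \emph{ladder} for epoch $e$ consists of a number $y_e\le1$ and finitely supported probability distributions $\nu_{e,0},\dots,\nu_{e,J}$ on $\Lcal$, such that $\val_{\lambda_e}(\hl)\ge y_e-\delta_j$ for every atom $\hl$ of $\nu_{e,j}$. A sequence of ladders is \emph{consistent} with $Q$ if
\[
\sum_e n_e\,\nu_{e,j}(\Lcal\setminus Q)\le K/\delta_j\qquad\text{for all }j.
\]
The \emph{inner regret} is $\Reg=\sum_e\sum_{t\in\Tcal_e}\big(\langle\lambda_e,u(p_t,\ell_t)\rangle-y_e\big)$.
\end{definition}

Higher levels of a ladder concede more and are invalid less often. Filters decide how much of each level to use.

\begin{definition}[Filter]
A \emph{filter} with capacity $\mu\ge1/2$ and regularizer $\gamma>0$ receives a stream of points $v_i\in B_d(1)$ with masses $a_i\in[0,1]$. With $z_i=(v_i,1)\in\R^{d+1}$ and $\Sigma_0=\gamma I$, it sets
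\[
w_i=\min\Big\{1,\ \big(2\mu\, z_i^\top\Sigma_{i-1}^{-1}z_i\big)^{-1/2}\Big\},\qquad \Sigma_i=\Sigma_{i-1}+a_iw_i^2z_iz_i^\top .
\]
It \emph{accepts} mass $a_iw_i$, \emph{outputs} the vector $a_iw_iv_i$, and \emph{rejects} mass $a_i(1-w_i)$.
\end{definition}

\begin{lemma}\label{lem:filter}
Suppose $\sum_ia_i\le T$.
\begin{enumerate}[label=(\roman*)]
\item The total rejected mass is at most $4(d+1)\mu\log(1+T/\gamma)$.
\item Every nonempty convex $S\subseteq B_d(1)$ with $\sum_{i:v_i\notin S}a_i\le\mu$ satisfies
\[
\dist\Big(\sum_ia_iw_iv_i,\ \Big(\sum_ia_iw_i\Big)S\Big)\le\sqrt{2\gamma\mu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the final matrix. If $w_i<1$, then step $i$ multiplies the determinant by $1+a_i/(2\mu)\ge e^{a_i/(4\mu)}$. No step decreases it. The trace of $\Sigma$ is at most $(d+1)\gamma+2T$, so $\det\Sigma\le(\gamma+T)^{d+1}$. This proves (i).

For (ii), let $G=\{i:v_i\in S\}$ and put
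\[
\Sigma_G=\gamma I+\sum_{i\in G}a_iw_i^2z_iz_i^\top,\qquad b=\sum_{i\notin G}a_iw_iz_i .
\]
For every $i$ we have $w_i^2z_iz_i^\top\preceq\Sigma_{i-1}/(2\mu)\preceq\Sigma/(2\mu)$. The indices outside $G$ have mass at most $\mu$, so $\Sigma_G\succeq\Sigma/2$. Hence $\|w_iz_i\|_{\Sigma_G^{-1}}\le\mu^{-1/2}$ for every $i$, and $\|b\|_{\Sigma_G^{-1}}\le\mu^{1/2}$. The numbers $c_i=w_iz_i^\top\Sigma_G^{-1}b$ therefore lie in $[-1,1]$. Expanding $b=\Sigma_G\Sigma_G^{-1}b$ gives
\[
\sum_ia_iw_iz_i=\sum_{i\in G}a_iw_i(1+c_i)z_i+r,\qquad r=\gamma\Sigma_G^{-1}b .
\]
Since $\Sigma_G\succeq\gamma I$, we have $\|r\|^2\le\gamma\|b\|^2_{\Sigma_G^{-1}}\le\gamma\mu$.

The coefficients $a_iw_i(1+c_i)$ are nonnegative. Call their sum $W'$, and write $r=(r',r'')\in\R^d\times\R$. The first $d$ coordinates show that $\sum_ia_iw_iv_i$ is within $\|r'\|$ of $W'S$. The last coordinate shows that $|\sum_ia_iw_i-W'|=|r''|$. The distance in (ii) is thus at most $\|r'\|+|r''|\le\sqrt{2\gamma\mu}$.
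\end{proof}

\begin{algorithm}[ht]
\caption{Opportunistic learner with a cascade of filters}\label{alg:main}
\KwIn{horizon $T$, epoch length $n$, budget $K$, inner learner}
Set $\lambda_1=0$. For $0\le j\le J$ create filter $j$ with capacity $\mu_j=K/\delta_j$ and regularizer $\gamma=K^2/T$\;
\For{each epoch $e$}{
Let the inner learner play the epoch with direction $\lambda_e$ and return a ladder\;
$a_{e,0}\gets n_e$\;
\For{$j\gets0$ \KwTo $J$}{
For each atom $\hl$ of $\nu_{e,j}$, give filter $j$ the point $u^*(\hl)$ a total of $n$ times, each time with mass $a_{e,j}\nu_{e,j}(\hl)/n$\;
$a_{e,j+1}\gets$ the mass rejected by filter $j$ in this epoch\;
}
$V_e\gets$ the sum of all filter outputs in this epoch, and $g_e\gets\sum_{t\in\Tcal_e}u(p_t,\ell_t)-V_e$\;
$\lambda_{e+1}\gets$ the projection of $\lambda_e+g_e/(2\sqrt{nT})$ onto $B_d(1)$\;
}
\end{algorithm}

Put $\Lambda=4(d+1)\log(1+T^2/K^2)$ and $H=2(J+1)\Lambda$. Then $\Lambda\ge5$ and $H=O(d\log^2(2T/K))$.

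\begin{theorem}\label{thm:framework}
Consider Algorithm~\ref{alg:main} at the end of any epoch, after $t\le T$ rounds, with all sums taken over the epochs so far. Then
\begin{equation}\label{eq:track}
\Big\|\sum_eg_e\Big\|\le2\sqrt{nT}+\Reg+HK .
\end{equation}
If the ladders are consistent with a nonempty convex set $Q$, then also
\begin{equation}\label{eq:target}
t\cdot\dist(\bar u_t,S(Q))\le\Big\|\sum_eg_e\Big\|+HK .
\end{equation}
\end{theorem}

\begin{proof}
In epoch $e$, filter $j$ accepts mass $a_{e,j}-a_{e,j+1}$, all of it on points $v$ with $\langle\lambda_e,v\rangle\ge y_e-\delta_j$. Since $y_e\le1$,
\[
\langle\lambda_e,V_e\rangle\ge n_ey_e-a_{e,J+1}-\sum_{j=0}^Ja_{e,j}\delta_j .
\]
Lemma~\ref{lem:filter}(i) gives $\sum_ea_{e,j+1}\le\Lambda K/\delta_j$. Hence $\sum_ea_{e,J+1}\le\Lambda K$, and $\sum_ea_{e,j}\delta_j\le2\Lambda K$ for $1\le j\le J$. Also $\sum_ea_{e,0}\delta_0\le K$. Together these give $\sum_e\langle\lambda_e,g_e\rangle\le\Reg+HK$. Now \eqref{eq:track} follows from \eqref{eq:ogd} and $\|g_e\|\le2n_e$.

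By consistency, the mass given to filter $j$ on points outside $S(Q)$ is at most $\mu_j$. Let $W_j$ be the mass it accepts. By Lemma~\ref{lem:filter}(ii), its total output is within $\sqrt{2\gamma\mu_j}=\sqrt2\,K2^{-j/2}$ of $W_jS(Q)$. Summing over $j$ and using convexity, $\sum_eV_e$ is within $5K$ of $(\sum_jW_j)S(Q)$. Finally, $0\le t-\sum_jW_j\le\Lambda K$ and $5+\Lambda\le H$. This proves \eqref{eq:target}.
\end{proof}

\section{Improved Rates}\label{sec:rates}

We now supply two inner learners for Algorithm~\ref{alg:main}.

\subsection{Blackwell's Rate for Restrictions with Short Descriptions}

Let $\Qcal$ be a family of $N$ closed convex subsets of $\Lcal$, and let $h=d_\Lcal+1$. Epochs have length one and each level of the ladder is a single point. The inner learner keeps a probability distribution $\pi$ on $\Qcal\times\{0,\dots,J\}$. Write
\[
\phi_j(\ell)=\sum_{Q\in\Qcal}\pi(Q,j)\,\I[\ell\notin Q],\qquad\phi=\sum_j\phi_j .
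\]
The next lemma lets the learner charge any excess loss to the weight of the sets that the adversary violates. It also gives the learner a credit for the weight of the sets that its own ladder violates.

\begin{lemma}\label{lem:round}
For all $\lambda\in B_d(1)$, $\pi$ and $C>0$, there are $p\in\Pcal$, $y\in[-1,1]$ and $\hl_0,\dots,\hl_J\in\Lcal$ with $\val_\lambda(\hl_j)\ge y-\delta_j$ such that, for all $\ell\in\Lcal$,
\[
\langle\lambda,u(p,\ell)\rangle-y\le\frac1T+C\Big(8\phi(\ell)-\frac1h\sum_j\delta_j\phi_j(\hl_j)\Big).
\]
They can be found by solving $\poly(N,T)$ convex feasibility and minimax problems.
\end{lemma}

The proof is in Appendix~\ref{app:rates}.

\begin{theorem}[Additive Price of Opportunism]\label{thm:main}
Given $T$, $\Qcal$, $k\ge1$ and $M\ge0$, there is a learner with the following guarantee. For every $t\le T$, every sequence $\ell_1,\dots,\ell_t$, and every $M$-restriction $Q$ of it that is an intersection of at most $k$ members of $\Qcal$,
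\[
t\cdot\dist(\bar u_t,S(Q))\le4\sqrt T+O\big(d\,d_\Lcal\,k\,(M+\log(NT))\log^2T\big).
\]
\end{theorem}

\begin{proof}
Set
\[
\kappa=M+\log(2NT),\qquad K=64hk\kappa,\qquad C=\frac{2\sqrt T+1+HK}{16\kappa},\qquad\eta_j=\frac{\delta_j}{16h}.
\]
If $K>T$ the claim is trivial, because distances are at most $2$. Otherwise run Algorithm~\ref{alg:main} with $n=1$. Give each pair $(Q',j)$ the initial weight $1/(N(J+1))\ge1/(2NT)$. In round $s$, let $\pi$ be the normalized weights, and take the action and the ladder from Lemma~\ref{lem:round}. After seeing $\ell_s$, multiply the weight of $(Q',j)$ by
\[
1+\eta_j\I[\hl_{s,j}\notin Q']-\tfrac12\I[\ell_s\notin Q'].
\]

Let $\Phi_s$ be the logarithm of the total weight after round $s$. Then $\Phi_0=0$ and $\Phi_s-\Phi_{s-1}\le\sum_j\eta_j\phi_j(\hl_{s,j})-\phi(\ell_s)/2$. Summing Lemma~\ref{lem:round} over the rounds gives $\Reg\le1-16C\Phi_t$. By \eqref{eq:track} and the choice of $C$,
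\begin{equation}\label{eq:twice}
0\le\Big\|\sum_{s\le t}g_s\Big\|\le16C(\kappa-\Phi_t).
\end{equation}
In particular, $\Phi_t\le\kappa$.

Let $Q'\in\Qcal$ be one of the sets whose intersection is $Q$, and let $I_j$ count the rounds with $\hl_{s,j}\notin Q'$. At most $M$ actions lie outside $Q'$, so the weight of $(Q',j)$ is at least $(1+\eta_j)^{I_j}2^{-M}/(2NT)$. Therefore
\begin{equation}\label{eq:philower}
\Phi_t\ge\eta_jI_j/2-\kappa .
\end{equation}
It follows that $I_j\le4\kappa/\eta_j=K/(k\delta_j)$. Summing over the at most $k$ sets $Q'$ shows that the ladders are consistent with $Q$.

Inequality \eqref{eq:philower} also gives $\Phi_t\ge-\kappa$. So \eqref{eq:twice} bounds $\|\sum_sg_s\|$ by $32C\kappa=4\sqrt T+2+2HK$. By \eqref{eq:target}, $t\cdot\dist(\bar u_t,S(Q))\le4\sqrt T+2+3HK$.
\end{proof}

With $k=1$, the theorem covers all convex sets that have a $b$-bit description in a fixed language, with $\log N=O(b)$. Examples are polytopes given by facets or by vertices, ellipsoids, and spectrahedra. The next result needs neither finite descriptions nor parameters.

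\begin{theorem}[Blackwell's Rate for Every Polytope]\label{thm:poly}
Every instance has a learner such that, for every infinite sequence of actions and every polyhedron $P\subseteq\R^{d_\Lcal}$ containing them,
\[
\limsup_{T\to\infty}\sqrt T\,\dist\big(\bar u_T,S(\Lcal\cap P)\big)\le14 .
\]
In its first $T$ rounds the learner solves $T^{O(d_\Lcal)}$ convex problems.
\end{theorem}

The proof, in Appendix~\ref{app:rates}, applies Theorem~\ref{thm:main} to a fine grid of halfspaces. Because $p^*$ may be discontinuous, we also pull each target slightly toward a point in the hull of the observed actions.

\subsection{Nearly Linear Dependence on the Outlier Fraction}

For arbitrary convex sets we use long epochs. In this subsection we assume, as \citet{marinov} do, that $B_{d_\Pcal}(1)\subseteq\Pcal\subseteq B_{d_\Pcal}(d_\Pcal)$. By John's theorem this holds after an affine change of coordinates. Let $R=1+4(d_\Pcal+1)\log(1+2T(d_\Pcal^2+1))$.

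\begin{lemma}\label{lem:inner}
There is an algorithm that minimizes one convex quadratic over $\Pcal\times[-1,1]$ per round and guarantees, for every nonempty $I\subseteq\Tcal_e$,
\[
\sum_{t\in\Tcal_e}\langle\lambda_e,u(p_t,\ell_t)\rangle\le n_e\max_{\ell\in\conv\{\ell_t:t\in I\}}\val_{\lambda_e}(\ell)+14(n_e-|I|)+R .
\]
\end{lemma}

The lemma lets us extract many good targets from disjoint groups of rounds. An outlier can spoil only one of them.

\begin{theorem}[Efficient Learner for All Convex Restrictions]\label{thm:all}
Given $T$ and $\eps\in[1/T,1/2]$, there is a learner such that every $\eps T$-restriction $Q$ of the adversary's actions satisfies
\[
\dist(\bar u_T,S(Q))=O\Big(\Big(\frac{d_\Pcal\log T}{T}\Big)^{1/3}+d\,d_\Pcal\,\eps\log^2\frac1\eps\Big).
\]
The learner uses $\poly(T,d,d_\Pcal,d_\Lcal)$ arithmetic operations, evaluations of $p^*$, convex quadratic programs over $\Pcal\times[-1,1]$, and bilinear games between $\Pcal$ and a simplex. With $d^2$ in place of $d$, the same bound is achievable for the distance to $\bigcap_{Q\in\mathbf Q^\eps}S(Q)$, provided $(d+1)\eps\le1/2$.
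\end{theorem}

Both proofs are in Appendix~\ref{app:rates}.

\section{Discussion on Optimality}\label{sec:opt}

Both of our lower bounds come from one family of games. In these games the learner loses a constant amount of cumulative payoff for each label that it fails to predict. All proofs for this section are in Appendix~\ref{app:opt}.

\subsection{A Game That Charges for Every Bit}

Fix integers $m\ge1$ and $L\ge10^5m^2$ and a nonempty set $\Xi\subseteq\{0,1\}^m$. Let $B$ be the least integer such that $\omega=2^{1-B}$ satisfies $Lm\omega^2\le1/2$. Divide $[-1,1]$ into $2^B$ closed \emph{cells} of width $\omega$, numbered from $0$ in increasing order.

\begin{lemma}\label{lem:sign}
There are explicit rational vectors $\alpha_a,\beta_a$ of dimension $O(B^5)$, indexed by cells, such that $\langle\alpha_a,\beta_a\rangle=0$ and $|\langle\alpha_a,\beta_{a'}\rangle-\sign(a-a')|\le1/2$ for all $a,a'$.
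\end{lemma}

A pure action of the learner consists of cells $a'_1,\dots,a'_m$, a point $\theta'_i$ in each cell $a'_i$, and a label $\sigma\in\{0,1\}$. With $\xi'_i=a'_i\bmod2$, we represent it by the vector $\big((\beta_{a'_i},\theta'_i\beta_{a'_i},\xi'_i)_{i\le m},\sigma\big)$. The convex hull $\Pcal$ of these vectors is the product of $[0,1]$ and $m$ polytopes with at most $2^{B+1}$ vertices each.

An action of the adversary has vector coordinates $A_1,\dots,A_m$ and scalar coordinates $z_{i,0},z_{i,1}$ (for $i\le m$) and $w_0,w_1$. The set $\Lcal$ is the convex hull of the following actions, in which unspecified coordinates are zero:
\begin{itemize}[leftmargin=*]
\item the \emph{null action} $0$;
\item for each tuple $a$ of $m$ cells, the \emph{probe} with $A_i=\alpha_{a_i}$;
\item for each $\xi\in\Xi$ and $\tau\in\{0,1\}$, the \emph{test} $(\xi,\tau)$ with $z_{i,c}=\I[\xi_i\ne c]$ and $w_c=\I[\tau\ne c]$.
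\end{itemize}
The payoff is $u=(x,y)/(3m)\in\R^m\times\R$, where for a pure action of the learner
\[
x_i=\langle A_i,\beta_{a'_i}\rangle,\qquad y=-\sum_i\theta'_ix_i+w_\sigma-\sum_iz_{i,\xi'_i}.
\]
This is bi-affine in the chosen coordinates and has norm at most $1$. The action sets have dimension $O(mB^5)$. Let $\Gamma(x,y)=y+\|x\|_1$, and let $p^*(\ell)$ be a minimizer of $\Gamma(u(p,\ell))$ over $\Pcal$.

For $f:\Xi\to\{0,1\}$, call a closed convex set $Q\subseteq\Lcal$ \emph{$f$-admissible} if it contains the null action, all probes and all tests $(\xi,f(\xi))$, and each of its points satisfies
\begin{equation}\label{eq:admissible}
w_{f(\xi)}\le\sum_iz_{i,\xi_i}\qquad\text{for all }\xi\in\Xi .
\end{equation}

\begin{lemma}\label{lem:admissible}
If $Q$ is $f$-admissible, then $\dist(v,S(Q))\ge\Gamma(v)/\sqrt{m+1}$ for all $v\in\R^{m+1}$.
\end{lemma}

Probes penalize the learner for choosing cells of the wrong parity. If it chooses the right parities, a test at a random time penalizes it for a wrong label.

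\begin{lemma}\label{lem:adversary}
Let $T\ge46\sqrt m\,L^{3/2}$. There is a randomized adversary, running in time $\poly(T)$, that takes $\xi^1,\dots,\xi^L\in\Xi$ and labels $\tau^1,\dots,\tau^L$, and plays only the null action, probes, and the tests $(\xi^r,\tau^r)$. If the labels are independent fair bits, then against any learner $\Gamma(\bar u_T)\ge L/(24mT)$ with probability at least $0.9$.
\end{lemma}

\subsection{The Minimax Rate}

\begin{theorem}[The Additive Term Is Necessary]\label{thm:lower}
Let $k=2^m$ be sufficiently large and let $T\ge46\sqrt m\,k^{3/2}$. There are an instance with all dimensions $O(\log^6k)$ and a family of $2^k$ sets, each cut out of $\Lcal$ by $k$ linear inequalities, with the following property. For every learner, some sequence of actions lies in a member $Q$ of the family and has
\[
\dist(\bar u_T,S(Q))\ge\frac{k}{34\,m^{3/2}\,T}.
\]
\end{theorem}

Let $\mathcal R(T,D,b,M)$ be the smallest error that can be guaranteed simultaneously for all $M$-restrictions in a known family, in the worst case over instances with all dimensions at most $D$ and families of at most $2^b$ sets.

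\begin{corollary}\label{cor:minimax}
There is an absolute constant $C_0$ such that, for $D\ge C_0\log^6T$, $b\ge0$ and integers $0\le M\le T/2$,
\[
\frac{\Delta}{C_0\log^2T}\le\mathcal R(T,D,b,M)\le C_0D^2\log^3T\cdot\Delta,\qquad
\Delta=\frac1{\sqrt T}+\min\Big\{\frac bT,\frac1{T^{1/3}}\Big\}+\frac MT .
\]
\end{corollary}

So each of the two rates in the first question of \citet{marinov} is correct in its own regime. The exponent is $1/2$ for $b\le\sqrt T$ and $1/3$ for $b\ge T^{2/3}$. In between, the rate is $b/T$.

\subsection{A Computational Barrier}

We use Assumption~2.1 of \citet{dv}, which concerns the generator of \citet{goldreich}.

\begin{assumption}[Local Pseudorandom Generators]\label{ass:prg}
For every constant $s>1$ there are a constant $r$ and a predicate $P:\{0,1\}^r\to\{0,1\}$ with the following property. Let $E_1,\dots,E_{n^s}$ be independent uniform ordered $r$-tuples of distinct elements of $\{1,\dots,n\}$, and let $\mathsf x\in\{0,1\}^n$ be uniform. Given the tuples, no probabilistic polynomial-time algorithm distinguishes $(P(\mathsf x_{E_i}))_{i\le n^s}$ from uniform bits with advantage greater than $1/3$ for all large $n$.
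\end{assumption}

In the next theorem, the action sets are given as projections of explicit rational polytopes, $p^*$ is computable by linear programming, and $D$ is the largest of the three dimensions. Polynomial time means polynomial in $T$ and in the size of this description.

\begin{theorem}[Statistical--Computational Gap]\label{thm:hard}
Under Assumption~\ref{ass:prg}, for all $c,\beta>0$ there is a constant $k$ such that no polynomial-time learner guarantees
\[
\dist(\bar u_T,S(Q))=O\big(D^cT^{-1/3-\beta}\big)
\]
for all $0$-restrictions $Q$ cut out of $\Lcal$ by $k$ homogeneous inequalities with coefficients in $\{-1,0,1\}$.
\end{theorem}

There are at most $3^{kD}$ such sets, so Theorem~\ref{thm:main} achieves $4/\sqrt T+\tilde O(kD^3/T)$ for them.

\appendix

\section{Deferred Proofs from Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $A(p,\ell)=\langle\lambda,u(p,\ell)\rangle$ and $v=\max_\Lcal\val_\lambda$.

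\textbf{A fixed value of $y$.} Let $y\in[-1,v]$ and fix a level $j$. The set $W=\{\ell\in\Lcal:\val_\lambda(\ell)\ge y-\delta_j\}$ is nonempty and convex. Give each $Q\in\Qcal$ the residual weight $\pi(Q,j)$.

Repeat the following step as long as the sets of positive residual weight have no common point in $W$. By Helly's theorem applied to the sets $Q\cap W$, some subfamily $F$ of at most $h$ of them has no common point in $W$. (Any inclusion-minimal such subfamily will do.) Let $\beta_F$ be the smallest residual weight in $F$, and subtract it from the residual weight of each member of $F$.

This stops after at most $N$ steps. Choose $\hl_j(y)\in W$ lying in all sets of positive residual weight. Every set that misses this point has lost all its weight, so
\begin{equation}\label{eq:pack1}
\phi_j(\hl_j(y))\le h\sum_F\beta_F .
\end{equation}
No set loses more than its initial weight, so for all $\ell\in\Lcal$,
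\begin{equation}\label{eq:pack2}
\sum_F\beta_F\,\I\Big[\ell\notin\bigcap F\Big]\le\phi_j(\ell).
\end{equation}
On $\bigcap F$ we have $\val_\lambda<y-\delta_j$. By \eqref{eq:minimax}, some $p_F$ has $A(p_F,\cdot)\le y-\delta_j$ on $\bigcap F$. (If this set is empty, take any $p_F$.) Since $1-y+\delta_j\le4$,
\[
A(p_F,\ell)-y\le-\delta_j+4\,\I\Big[\ell\notin\bigcap F\Big]\qquad\text{for all }\ell\in\Lcal .
\]

Let $Z(y)$ be the sum of the $\beta_F$ over all steps at all levels. Let $p(y)$ be the average of the $p_F$ with these weights, or any action if $Z(y)=0$. Summing the last display and using \eqref{eq:pack1} and \eqref{eq:pack2} gives
\begin{equation}\label{eq:star}
Z(y)\big(A(p(y),\ell)-y\big)\le4\phi(\ell)-\frac1h\sum_j\delta_j\phi_j(\hl_j(y)).
\end{equation}

\textbf{Choosing $y$.} Take a grid of $O(T)$ points in $[-1,v]$ that contains both endpoints and has spacing at most $1/T$. Suppose first that $Z(-1)>1/C$. Take $y=-1$ and $p=p(-1)$. Then $A(p,\ell)-y$ is nonnegative, so it is at most $C$ times the left side of \eqref{eq:star}, and the claim follows.

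Otherwise let $y$ be the largest grid point with $Z(y)\le1/C$. There is an action $p'$ with
\[
A(p',\ell)-y\le1/T+4C\phi(\ell)\qquad\text{for all }\ell\in\Lcal.
\]
Indeed, if $y=v$, take a minimax action against $\Lcal$. If not, the next grid point $y'$ has $Z(y')>1/C$, and $p'=p(y')$ works by \eqref{eq:star}. Now $p=CZ(y)\,p(y)+(1-CZ(y))\,p'$ and $\hl_j=\hl_j(y)$ satisfy the claim, by \eqref{eq:star} and the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Play arbitrarily in round $1$. For $T=2,4,8,\dots$, treat rounds $T,\dots,2T-1$ as a block. At its start, let $E$ be the affine hull of the past actions. Call an action \emph{new} if it was outside the affine hull of its predecessors; the first action is new. Let $c$ be the average of the new actions so far, and put $\rho(\ell)=(1-1/T)\ell+c/T$.

In the block, run the learner of Theorem~\ref{thm:main} with response function $p^*\circ\rho$, with $M=0$ and $k=\lceil T^{1/4}\rceil$. The family consists of the sets $\{\ell\in\Lcal\cap E:g'(\ell)\le0\}$, where $g'$ ranges over the affine functions whose coefficients are multiples of $T^{-2}$ in $[-1,1]$. Thus $N=T^{O(d_\Lcal)}$.

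Fix the sequence and $P$, and let $Q=\Lcal\cap P$. From some block on, $E$ and $c$ no longer change and all actions lie in $E$. Consider a defining inequality $g\le0$ of $P$, scaled so that its coefficients are at most $1/2$ in absolute value. If $g(c)=0$, then $g$ vanishes at every new action, and hence on $E$. If $g(c)<0$, round the coefficients of $g+g(c)/(2T)$ to the grid. The rounding error on $\Lcal$ is $O(T^{-2})$, so for large $T$ the result $g'$ satisfies
\[
g+g(c)/T\le g'\le g\qquad\text{on }\Lcal .
\]

Let $Q'$ be the subset of $\Lcal\cap E$ on which all these $g'$ are nonpositive. It contains all the actions, and for large $T$ it is an intersection of at most $k$ members of the family. If $\ell\in Q'$ and $g(c)<0$, then $g(\ell)\le-g(c)/T$, so $g(\rho(\ell))\le0$. Hence $\rho(Q')\subseteq Q$. Moreover, $\|u(p^*(\rho(\ell)),\ell)-u^*(\rho(\ell))\|\le2/T$. So every point of the target of $Q'$ under $p^*\circ\rho$ is within $2/T$ of $S(Q)$.

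By Theorem~\ref{thm:main}, the total payoff in the first $t$ rounds of the block is therefore within $(4+o(1))\sqrt T$ of $tS(Q)$, uniformly over $t\le T$. The finitely many early blocks contribute a constant. Summing over blocks gives the limit superior $4/(1-2^{-1/2})<14$ as an upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Number the rounds of the epoch $1,\dots,n_e$. For $x=(p,v)\in\mathcal X=\Pcal\times[-1,1]$ let $\psi_t(x)=\langle\lambda_e,u(p,\ell_t)\rangle-v$. This function is affine, with $|\psi_t|\le2$ on $\mathcal X$ and $\|\nabla\psi_t\|^2\le2$. Let $G_0=I/(d_\Pcal^2+1)$ and $F_0(x)=\frac14\|x\|_{G_0}^2$, so $0\le F_0\le1$ on $\mathcal X$.

In round $t$, choose $x_t=(p_t,v_t)$ to minimize $F_{t-1}(x)+v$ over $\mathcal X$, and play $p_t$. Put $\zeta_t=\nabla\psi_t$ if $\psi_t(x_t)>0$, and $\zeta_t=0$ otherwise. Then set
\[
r_t(x)=\langle\zeta_t,x-x_t\rangle,\qquad G_t=G_{t-1}+\zeta_t\zeta_t^\top,\qquad F_t(x)=F_{t-1}(x)+v+2r_t(x)+\tfrac14r_t(x)^2 .
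\]
The quadratic part of $F_t$ is $\frac14\|x\|_{G_t}^2$. By first-order optimality of $x_t$, for all $x\in\mathcal X$,
\[
F_t(x)\ge F_{t-1}(x_t)+v_t+2r_t(x)+\tfrac14\|x-x_t\|_{G_t}^2\ge\min_{\mathcal X}F_{t-1}+v_t-4\|\zeta_t\|^2_{G_t^{-1}} .
\]
We have $\|\zeta_t\|^2_{G_t^{-1}}=1-\det G_{t-1}/\det G_t\le\log(\det G_t/\det G_{t-1})$, and these logarithms sum to at most $(R-1)/4$. Therefore
\begin{equation}\label{eq:Flower}
\min_{\mathcal X}F_{n_e}\ge\sum_tv_t-(R-1).
\end{equation}

Let $v^\circ$ be the maximum in the statement. By \eqref{eq:minimax} there is $x^\circ=(p^\circ,v^\circ)\in\mathcal X$ with $\psi_t(x^\circ)\le0$ for all $t\in I$. Write $r=r_t(x^\circ)$. We claim that
\[
2r+r^2/4\le-\max\{\psi_t(x_t),0\}+14\,\I[t\notin I].
\]
This is clear if $\psi_t(x_t)\le0$, since then $r=0$. Otherwise $r=\psi_t(x^\circ)-\psi_t(x_t)\in[-4,4]$. For $t\in I$ we have $r\le-\psi_t(x_t)<0$, so $2r+r^2/4\le r\le-\psi_t(x_t)$. For $t\notin I$ the left side is at most $12$ and the right side is at least $12$. This proves the claim, and summing it gives
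\[
F_{n_e}(x^\circ)\le1+n_ev^\circ-\sum_t\max\{\psi_t(x_t),0\}+14(n_e-|I|).
\]
Combine this with \eqref{eq:Flower} and $\langle\lambda_e,u(p_t,\ell_t)\rangle=v_t+\psi_t(x_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $h'=d_\Pcal+2$, $K=14h'\eps T$ and $n=\lceil(R^2T)^{1/3}\rceil$. The first bound is trivial if $K>T$ or $R>T$, so assume neither holds. Then $R=O(d_\Pcal\log T)$. Run the algorithm of Lemma~\ref{lem:inner} afresh in each epoch, and set
\[
y_e=\frac1{n_e}\Big(\sum_{t\in\Tcal_e}\langle\lambda_e,u(p_t,\ell_t)\rangle-R\Big).
\]
Then $y_e\le1$ and $\Reg=R\lceil T/n\rceil$.

\textbf{The ladder.} Start with $I_1=\Tcal_e$. While $I_i$ is nonempty, let $\hl_i$ maximize $\val_{\lambda_e}$ over $\conv\{\ell_t:t\in I_i\}$. The value $\val_{\lambda_e}(\ell)$ depends only on the $d_\Pcal+1$ coefficients of $p\mapsto\langle\lambda_e,u(p,\ell)\rangle$, which are affine in $\ell$. So by Carath\'eodory's theorem we may take $\hl_i$ to be a convex combination of the actions in at most $h'$ rounds. Delete these rounds from $I_i$ to obtain $I_{i+1}$. By Lemma~\ref{lem:inner},
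\[
\val_{\lambda_e}(\hl_i)\ge y_e-14h'(i-1)/n_e .
\]
Let $r_j=\lceil n_e\delta_j/(14h')\rceil$. Since $h'(r_j-1)<n_e$, the points $\hl_1,\dots,\hl_{r_j}$ exist. Let $\nu_{e,j}$ be uniform on this list. By the last display, this is a ladder.

\textbf{Consistency.} Let $Q$ be an $\eps T$-restriction, and let $o_e$ be the number of actions outside $Q$ in epoch $e$. The points $\hl_i$ come from disjoint sets of rounds and $Q$ is convex, so at most $o_e$ of them lie outside $Q$. Therefore
\[
\sum_en_e\nu_{e,j}(\Lcal\setminus Q)\le\sum_e\frac{14h'o_e}{\delta_j}\le\frac K{\delta_j}.
\]
Theorem~\ref{thm:framework} now gives
\[
T\dist(\bar u_T,S(Q))\le2\sqrt{nT}+R\lceil T/n\rceil+2HK=O\big(R^{1/3}T^{2/3}+d\,d_\Pcal\,\eps T\log^2(1/\eps)\big).
\]

\textbf{The intersection.} Run the learner with $(d+1)\eps$ in place of $\eps$. Let $U$ be the ball about $\bar u_T$ whose radius is twice the resulting bound. The intersection $Q$ of any $d+1$ members $Q_1,\dots,Q_{d+1}$ of $\mathbf Q^\eps$ is a $(d+1)\eps T$-restriction. So $U$ meets $S(Q)$, which is contained in $\bigcap_iS(Q_i)$. By Helly's theorem in $\R^d$, the sets $U\cap S(Q')$ for $Q'\in\mathbf Q^\eps$ have a common point.
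\end{proof}

\section{Deferred Proofs from Section~\ref{sec:opt}}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $a(1),\dots,a(B)$ be the binary digits of $a$, most significant first. Choose a prime $\varrho\in[2B^2,4B^2]$ and let $P_{a,i}(X)=\sum_{i'<i}a(i')X^{i'}$ over $\mathbb F_\varrho$. Define
\[
G(a,a')=\sum_{i=1}^B\big(a(i)-a'(i)\big)\cdot\frac1\varrho\sum_{X,Y\in\mathbb F_\varrho}\I[P_{a,i}(X)=Y]\,\I[P_{a',i}(X)=Y].
\]
This is a sum of $2B\varrho^2=O(B^5)$ products of a function of $a$ and a function of $a'$, which defines $\alpha_a$ and $\beta_{a'}$. Clearly $G(a,a)=0$.

If $a\ne a'$, let $i_0$ be the first position at which their digits differ. The terms with $i<i_0$ vanish, and the term $i_0$ equals $\sign(a-a')$. For $i>i_0$ the two polynomials are distinct and have degree less than $B$, so the term has absolute value at most $B/\varrho\le1/(2B)$.
\end{proof}

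\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
Fix $\ell\in Q$ and $\theta\in[-1,1]^m$. Take a pure action with $\theta'=\theta$, and with $\sigma=f(\xi')$ if $\xi'\in\Xi$. Then
\[
y+\langle\theta,x\rangle=w_\sigma-\sum_iz_{i,\xi'_i}\le0 .
\]
If $\xi'\in\Xi$, the inequality is \eqref{eq:admissible}. If $\xi'\notin\Xi$, it holds at the null action, at every probe and at every test, and hence on all of $\Lcal$.

Since $\Gamma(x,y)=\max_{\theta\in[-1,1]^m}(y+\langle\theta,x\rangle)$, the minimax theorem gives $\Gamma(u^*(\ell))\le0$. By convexity, $\Gamma\le0$ on $S(Q)$. The lemma follows because $\Gamma$ is $\sqrt{m+1}$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adversary}]
Let $q=\omega/8$ and $T_0=2L/q$. By minimality of $B$ we have $1/\omega\le\sqrt{8Lm}$, so $T_0\le46\sqrt m\,L^{3/2}\le T$. Let $(X,Y)$ be the running sum of the unnormalized payoffs $(x_t,y_t)$. Let $\chi_1,\dots,\chi_{T_0}$ be independent bits, each equal to $1$ with probability $q$.

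\textbf{The adversary.} Play proceeds in phases $r=1,\dots,L$. The adversary stops, and plays the null action from then on, as soon as $L$ phases are complete, or $\|X\|_\infty>L/2$, or $T_0$ rounds have passed.

At the start of phase $r$, put $\lambda=X/L\in[-\frac12,\frac12]^m$. For each $i$ choose a cell $a_i\equiv\xi^r_i\pmod2$ whose center $\theta_i$ satisfies $|\theta_i-\lambda_i|\le\omega$. This is possible because $\omega\le1/4$ and the centers of each parity are $2\omega$ apart. In round $t$ of the phase, play the probe $a$ if $\chi_t=0$. If $\chi_t=1$, play the test $(\xi^r,\tau^r)$ and end the phase.

\textbf{One round.} Put $Z_t=y_t+\langle\theta,x_t\rangle-\chi_t/2$ before the adversary stops, and $Z_t=0$ afterward. Consider a round before the stop and condition on the past. Write $p_t$ as a mixture of pure actions, and let $e_t$ be the expected Hamming distance between $\xi'$ and $\xi^r$ under this mixture.

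Against the probe, a pure action has
\[
y+\langle\theta,x\rangle=\sum_i(\theta_i-\theta'_i)\langle\alpha_{a_i},\beta_{a'_i}\rangle .
\]
By Lemma~\ref{lem:sign}, the $i$th term is $0$ if $a'_i=a_i$ and is at least $\omega/4$ otherwise. So $Z_t\ge\omega e_t/4=2qe_t$ when $\chi_t=0$.

Against the test, $x_t=0$ and $y_t=\Pr_\sigma[\sigma\ne\tau^r]-e_t$. The label $\tau^r$ has not been used before, so $\mathbb E[Z_t\mid\chi_t=1]=-e_t$. Altogether, the conditional mean of $Z_t$ is at least $qe_t(1-2q)\ge0$.

We always have $|Z_t|\le3m$, and with probability $1-q$ the variable $Z_t$ takes a value determined by the past. Its conditional variance is thus at most $36m^2q$. These variances sum to at most $72m^2L$. Chebyshev's inequality for the centered martingale gives
\[
\Pr\Big[\sum_tZ_t<-L/10\Big]\le7200m^2/L .
\]
Chebyshev's inequality also gives $\Pr[\sum_{t\le T_0}\chi_t<L]\le2/L$. With probability at least $0.9$ neither event occurs, and we assume this from now on.

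\textbf{One phase.} Let $F=Y+\|X\|^2/(2L)$. Over a phase, complete or not, in which $(X,Y)$ changes by $(\Delta X,\Delta Y)$,
\[
\Delta F=\Delta Y+\langle\lambda,\Delta X\rangle+\frac{\|\Delta X\|^2}{2L}\ge\Delta Y+\langle\theta,\Delta X\rangle-\frac L2\|\theta-\lambda\|^2\ge\sum_{t\text{ in the phase}}\Big(Z_t+\frac{\chi_t}2\Big)-\frac14 .
\]
Suppose $L'$ phases are completed. At most one further phase is begun, so at the end $F\ge-L/10+L'/4-1/4$.

At the end we also have $\|X\|_\infty\le L/2+3/2\le L$, and hence $\Gamma(X,Y)\ge F+\|X\|_1/2$. Since $\sum_t\chi_t\ge L$, either $L'=L$ or $\|X\|_1>L/2$. In both cases $\Gamma(X,Y)\ge L/4-L/10-1/4\ge L/8$. The lemma follows from $\bar u_T=(X,Y)/(3mT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=k$ and $\Xi=\{0,1\}^m$, so that $B=O(\log k)$. For each of the $2^k$ functions $f$, let $Q_f$ be the subset of $\Lcal$ defined by the $k$ inequalities \eqref{eq:admissible}. At a test $(\tilde\xi,f(\tilde\xi))$, the inequality indexed by $\xi$ says that $\I[f(\xi)\ne f(\tilde\xi)]$ is at most the Hamming distance between $\xi$ and $\tilde\xi$, which is true. So $Q_f$ is $f$-admissible.

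Choose $f$ uniformly at random. Run the adversary of Lemma~\ref{lem:adversary} on an enumeration of $\Xi$, with $\tau^r=f(\xi^r)$. All its actions lie in $Q_f$. By Lemma~\ref{lem:admissible}, with positive probability
\[
\dist(\bar u_T,S(Q_f))\ge\frac k{24m\sqrt{m+1}\,T}\ge\frac k{34m^{3/2}T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, use Theorem~\ref{thm:main} with $k=1$ if $b\le T^{2/3}$. Otherwise use Theorem~\ref{thm:all} with $\eps=\max\{M,1\}/T$.

For the lower bound it suffices to treat the three terms separately. For the first, take $\Pcal=\Lcal=Q=[-1,1]$, $u(p,\ell)=(\ell,p\ell)/\sqrt2$ and $p^*(\ell)=\sign(\ell)$. Then $S(Q)\subseteq\{(x,y):y\ge|x|\}$, while independent random signs give $\mathbb E[|\sum_t\ell_t|-\sum_tp_t\ell_t]=\Omega(\sqrt T)$.

For the second, apply Theorem~\ref{thm:lower} with the largest $k=2^m\le b$ that satisfies $46\sqrt m\,k^{3/2}\le T$. This gives $\Omega(\min\{b/T,T^{-1/3}\}/\log^2T)$. If there is no sufficiently large such $k$, then $b$ or $T$ is bounded by a constant, and the first term dominates the second up to a constant factor.

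For the third, take $\Lcal=[0,1]$, $u(p,\ell)=\ell$ and $Q=\{0\}$. Let the adversary play $1$ in $M$ rounds and $0$ in the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose an integer $s\ge3$ with $3s\beta/2>c+2$, and take $r$ and $P$ from Assumption~\ref{ass:prg}. We may assume $r>2s$. Indeed, adding ignored inputs to $P$ preserves the assumption, because a distinguisher can extend the tuples at random itself. Let $k=2^r$.

\textbf{The instance.} For large $n$, set $m=rn$, $L=n^s$ and $T=\lceil46\sqrt m\,L^{3/2}\rceil$. Index the $m$ coordinates by pairs $(i,v)$ with $i\le r$ and $v\le n$. Encode a tuple $E$ by the vector with $\xi_{(i,v)}=\I[E(i)=v]$, and let $\Xi$ be the set of these encodings.

Then $D=O(n\log^5n)$, and both $2^B$ and $|\Xi|$ are polynomial in $n$. The set $\Pcal$ is a product of polytopes with polynomially many vertices. The set $\Lcal$ is the convex hull of such a product and polynomially many points. So both have descriptions of size $\poly(n)$, and $p^*(\ell)$ is the solution of a linear program of that size.

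\textbf{The restriction.} For a seed $\mathsf x$, define $f(\xi)=P(\mathsf x_E)$ when $\xi$ encodes $E$. Let $Q_{\mathsf x}$ be cut out of $\Lcal$ by the $k$ inequalities
\begin{equation}\label{eq:dnf}
w_{P(\mathsf b)}\le\sum_{(i,v):\ \mathsf x_v\ne\mathsf b_i}z_{(i,v),0}\qquad(\mathsf b\in\{0,1\}^r).
\end{equation}
We check that $Q_{\mathsf x}$ is $f$-admissible. Both sides of \eqref{eq:dnf} vanish at the null action and at the probes. Let $\xi$ encode $E$. At the test $(\xi,f(\xi))$, the left side is $\I[P(\mathsf b)\ne P(\mathsf x_E)]$ and the right side is the Hamming distance between $\mathsf b$ and $\mathsf x_E$, so \eqref{eq:dnf} holds.

Now take $\mathsf b=\mathsf x_E$. Every pair $(i,v)$ in the sum has $v\ne E(i)$, and hence $\xi_{(i,v)}=0$. Since $z\ge0$ on $\Lcal$, inequality \eqref{eq:dnf} implies \eqref{eq:admissible} for this $\xi$.

\textbf{The distinguisher.} Suppose a polynomial-time learner has the stated guarantee. Given tuples and labels, run the adversary of Lemma~\ref{lem:adversary} against it, using the encodings of the tuples. Answer ``uniform'' exactly when $\Gamma(\bar u_T)\ge L/(24mT)$. This takes time $\poly(n)$. If the labels are uniform, the answer is ``uniform'' with probability at least $0.9$.

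If the labels come from a seed $\mathsf x$, then all actions lie in $Q_{\mathsf x}$. By Lemma~\ref{lem:admissible}, the answer ``uniform'' would imply
\[
\dist(\bar u_T,S(Q_{\mathsf x}))\ge\frac L{34m^{3/2}T}=\Omega\big(n^{-11/6}T^{-1/3}\big).
\]
But $T\ge n^{3s/2}$, so the learner guarantees distance $O(D^cT^{-1/3-\beta})=O(n^{-2}T^{-1/3})$. For large $n$ the answer is therefore never ``uniform'' in this case. The advantage is at least $0.9$, which contradicts Assumption~\ref{ass:prg}.
\end{proof}

\end{document}
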